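# Tight Quasi-Polynomial Algorithms for Supervised Matrix Factorization with Unlabeled Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised matrix factorization (SMF) fits one set of latent factors to a data matrix and to its labels. Lee, Lyu and Yao lift SMF to a low-rank estimation problem. For the squared loss, their feature-based lift is solved by a single singular value decomposition. We ask what training costs when some samples have no label, and we determine the answer up to a constant in the exponent. With $n$ samples, $p$ features and $\kappa$ responses, put $N=(n+p+\kappa)/\varepsilon$. Both feature-based and filter-based least-squares SMF can be solved to relative error $\varepsilon$ in time $\exp(O(\kappa^2\log^3N))$, at every rank and with no assumption on the data. Under the Exponential Time Hypothesis, time $\exp(\Omega(\kappa^2\log^3N))$ is necessary for every choice of the tuning parameters. In particular, low-rank approximation of a matrix whose missing entries all lie in one row has complexity $\exp(\Theta(\log^3N))$.

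## 1 Introduction

Matrix factorization finds features that reconstruct the data, and SMF asks that the same features also predict a label [3]. Lee, Lyu and Yao [1] study two versions. The feature-based model SMF-$\mathbf H$ predicts from the codes of the samples. The filter-based model SMF-$\mathbf W$ predicts from their inner products with the factors. The central observation of [1] is that stacking the predictions and the reconstruction turns either model into a convex objective under one rank constraint.

The observation is most striking for the least-squares version of SMF-$\mathbf H$ in [1, Section 2.1]. One writes the labels as extra rows above the data, and a truncated singular value decomposition (SVD) gives the global optimum. If no sample is labeled, an SVD again gives the optimum. In practice labels are often available for only part of the sample, and the stacked matrix then has a hole in its label rows. *How much does this hole cost?*

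The cost turns out to be quasi-polynomial, and its exponent can be identified.

**Contributions.**

- We give a $(1+\varepsilon)$-approximation algorithm for both least-squares models with running time $\exp(O(\kappa^2\log^3N))$ (Theorem 3.1). The exponent does not depend on the rank. No spectral gap, conditioning or correct specification is assumed.
- We prove a matching lower bound under the Exponential Time Hypothesis (Theorem 4.1). It holds for both models, every number of responses and all tuning parameters.
- We deduce the complexity of principal component analysis with one partially observed variable (Corollary 4.2).

### 1.1 Notations

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $\operatorname{col}(U)$ for the column space of $U$. Projectors are orthogonal. For a symmetric matrix $M$, $S_j(M)$ is the sum of its $j$ largest eigenvalues and $M_+$ is its positive part. Constants in $O(\cdot)$ are absolute.

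### 1.2 Model setup

Let $X=[X_\ell,X_u]\in\mathbb R^{p\times n}$, where the $n_\ell$ columns of $X_\ell$ have responses $Y\in\mathbb R^{\kappa\times n_\ell}$ and the columns of $X_u$ have none. Fix $\xi>0$, $\lambda\ge0$ and a rank $r\geq1$. The parameters are $W\in\mathbb R^{p\times r}$, $H=[H_\ell,H_u]\in\mathbb R^{r\times n}$ and $\beta\in\mathbb R^{r\times\kappa}$. The objective is

$$
F=\begin{cases}
\|Y-\beta^TH_\ell\|^2+\lambda\|\beta^TH\|^2+\xi\|X-WH\|^2&\text{for SMF-}\mathbf H,\\
\|Y-\beta^TW^TX_\ell\|^2+\lambda\|W\beta\|^2+\xi\|X-WH\|^2&\text{for SMF-}\mathbf W.
\end{cases}\tag{1}
$$

When $n_\ell=n$, these are the least-squares models of [1, Section 2.1] with the regularizer of [1, Section 2.2]. We write $\mathrm{OPT}=\inf F$. The infimum need not be attained when $\lambda=0$.

Both models have the form

$$
\mathrm{OPT}=\inf\big\{f(A)+\operatorname{tr}((I-P)G):\ P\text{ a rank-}r\text{ projector on }\mathbb R^d,\ PA=A\big\},\tag{2}
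$$

where $A\in\mathbb R^{d\times\kappa}$ and $f(A)=\operatorname{tr}(A^TQA)-2\langle B,A\rangle+\|Y\|^2\ge0$. The data are as follows, with $\Pi_\ell$ the projector onto the labeled coordinates.

| Model | $d$ | $A$ | $Q$ | $B$ | $G$ |
|---|---|---|---|---|---|
| SMF-$\mathbf H$ | $n$ | $H^T\beta$ | $\Pi_\ell+\lambda I$ | $[Y,0]^T$ | $\xi X^TX$ |
| SMF-$\mathbf W$ | $p$ | $W\beta$ | $X_\ell X_\ell^T+\lambda I$ | $X_\ell Y^T$ | $\xi XX^T$ |

To pass from (1) to (2), let the range of $P$ contain the row space of $H$, respectively the column space of $W$. For the converse, let $V$ be an orthonormal basis of the range of $P$ and put $\beta=V^TA$. Then take $(W,H)=(XV,V^T)$, respectively $(W,H)=(V,V^TX)$. We assume $r<d$, since otherwise the problem is ordinary least squares.

### 1.3 Related works

The exponential convergence theorem of [1], stated for a likelihood loss, requires a condition number below 3 and a stationary point of the lifted objective that has rank at most $r$. Without convex constraints, the second requirement forces $\operatorname{rank}X\le r$. In general, [1, Theorem D.1] gives convergence up to an additive error. The sequel [2] studies the local landscape and block coordinate descent. Ritchie et al. [4] apply manifold optimization to a filter-based model. Goldberg et al. [5] treat unknown labels as missing entries of the stacked matrix and relax the rank to the nuclear norm.

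SMF-$\mathbf H$ is a weighted low-rank approximation problem. Gillis and Glineur [6] proved NP-hardness for arbitrary patterns of missing entries, already at rank one. For weights with few distinct rows and columns, which is our case, Razenshteyn, Song and Woodruff [7] give a $(1+\varepsilon)$-approximation in time exponential in $r^2/\varepsilon$. Their lower bound grows with the rank of the weight matrix, which here is at most two. Later algorithms depend on a statistical dimension in place of $r$ [8], or return a matrix of rank larger than $r$ [9, 10]. For bounded $\kappa$, Theorem 3.1 is quasi-polynomial in $1/\varepsilon$, has no dependence on $r$ in the exponent, and keeps the rank at $r$.

Several of our tools are known. Root-exponential rational approximation of $|x|$ is due to Newman [11], and we use its quadrature form, as in Stenger [12]. Solving few quadratic equations in many variables goes back to Barvinok [13], and we use the algorithm of Grigoriev and Pasechnik [14]. Grouping Boolean variables into words is standard in parameterized lower bounds [15].

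The closest precedent in spirit is the work of Bravyi and Gosset [16] on quantum impurity models. They use rational approximation to compress a small perturbation of a large system, and they obtain a cubic logarithmic exponent. That problem has since been solved in polynomial time [17, 18]. Theorem 4.1 shows that for SMF the cube cannot be removed.

## 2 Methods

### 2.1 Sketch of key idea

The projector $P$ has about $dr$ degrees of freedom, but the loss $f$ sees only the at most $\kappa$ directions spanned by $A$. Once those directions are fixed, the best reconstruction error is a sum of eigenvalues of a low-rank perturbation of a known matrix. Such a sum is a trace of the function $|x-t|$ at a suitable cutoff $t$, up to linear terms.

To accuracy $2^{-k}$, the function $|x|$ is a rational function with $O(k^2)$ poles. By the Woodbury identity, each pole sees the unknown directions only through a constant number of $\kappa\times\kappa$ matrices of quadratic forms. With $k\asymp\log N$, it is therefore enough to guess

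$$
\underbrace{O(k^2)}_{\text{poles}}\times\underbrace{O(\kappa^2)}_{\text{entries per pole}}\times\underbrace{O(k)}_{\text{bits per entry}}
$$

bits. Each guess leaves a system of few quadratic conditions, which can be solved exactly.

The lower bound shows that all three factors are needed. We place $\Theta(k^2)$ eigenvalues in geometric progression on each side of the cutoff. The reconstruction error then enforces $\Theta(k^2)$ prescribed Gram matrices, which amount to $\Theta(\kappa^2k^2)$ arbitrary quadratic equations. Three such equations can select a word of $k$ bits.

### 2.2 Algorithm

Given $\varepsilon\in(0,1/2]$, put

$$
\varepsilon_0=\frac1{\lceil20/\varepsilon\rceil},\quad
\delta=\frac{\varepsilon_0^2}{2d},\quad
k=\lceil C_1\log(d/\delta)\rceil,\quad
\eta=2^{-C_2k},\quad
\omega_l=(1+1/k)^l,
$$

where $C_1,C_2$ are absolute positive integers fixed in Lemma B.2. Let $c=\min(\kappa,r)$.

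For a scale $s>0$, let $K=(I+G/s)^{-1}$. Call $U\in\mathbb R^{d\times c}$ *normalized* if $U^TKU=I$. The *signature of $U$ at $t$* is the list of real and imaginary parts of the entries of

$$
U^TK(K-zI)^{-a}KU,\qquad a\in\{0,1,2\},\quad z\in\{t-\delta,t,t+\delta\}+\mathrm i\{\omega_l:|l|\le k^2\}.\tag{3}
$$

It has $O(\kappa^2k^2)$ coordinates, each a quadratic form in $U$. For normalized $U$ they are at most $9^k$ in absolute value, because $\|KU\|_2\le1$ and $\omega_l\ge e^{-k}$.

> **Algorithm 1: Signature search for SMF**
>
> **Input:** the data of (2), an accuracy $\varepsilon$, and an integer $b\ge1$.
>
> 1. Loop over the powers of two $\alpha$ with $2^{-b-2}\le\alpha\le2(\|Y\|^2+\operatorname{tr}G+1)$. Set $s=\alpha/\varepsilon_0$.
> 2. Loop over $t\in\delta\mathbb Z\cap[0,1]$, over $y\in\{0,\varepsilon_0\alpha,\dots,\alpha\}$, and over vectors $\sigma$ with coordinates in $\eta\mathbb Z\cap[-9^k,9^k]$.
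> 3. Find, if they exist, a normalized $U$ and $\theta\in\mathbb R^{c\times\kappa}$ such that $f(U\theta)\le y$ and each coordinate of the signature of $U$ at $t$ is within $\eta/2$ of the corresponding coordinate of $\sigma$.
> 4. Put $A=U\theta$. Let $P$ project onto the span of $U$ and the top $r-c$ eigenvectors of the compression of $G$ to $\operatorname{col}(U)^\perp$.
>
> **Output:** the factors associated with the best pair $(A,P)$ found.

## 3 Global approximation guarantee

Inputs are rational, and $\mathcal I$ denotes their total bit length. Recall that $N=(n+p+\kappa)/\varepsilon$.

**Theorem 3.1 (Quasi-polynomial approximation).** *For either model and every input, Algorithm 1 can be implemented deterministically to return rational $W,H,\beta$ with*

$$
F(W,H,\beta)\le(1+\varepsilon)\,\mathrm{OPT}+2^{-b}\tag{4}
$$

*in time $\exp(O(\kappa^2\log^3N))\cdot(\mathcal I+b)^{O(1)}$.*

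The term $2^{-b}$ accounts for rounding and for infima that are not attained. The proof is in Appendix B. Its main step is that one can choose a cutoff $t$ at which the signature of an almost optimal $U$ certifies nearly the same reconstruction error for every matrix sharing that signature.

**Remark 3.2 (Auxiliary features).** As in [1], one may add $\gamma^TX_{\rm aux}$ to the prediction and $\lambda\|\gamma\|^2$ to the objective. Minimizing over $\gamma$ replaces the squared norm of the residual $E$ by $\operatorname{tr}(E\Omega E^T)$ for a rational matrix $0\preceq\Omega\preceq I$. The form (2) is preserved, with a constant term at most $\|Y\|^2$. Hence Theorem 3.1 holds with any number of auxiliary features.

## 4 Computational lower bound

The Exponential Time Hypothesis (ETH) states that, for some $c_0>0$, 3-SAT cannot be decided in time $O(2^{c_0\nu})$. By the sparsification lemma [19], $\nu$ may be taken to be the number of variables plus the number of clauses.

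**Theorem 4.1 (Optimality of the exponent).** *Assume ETH. There is an absolute constant $c_1>0$ with the following property. Fix either model, any $\kappa\ge1$, and any rational $\lambda\ge0$ and $\xi>0$. Then no deterministic algorithm achieves (4) on all inputs in time*

$$
\exp(c_1\kappa^2\log^3N)\cdot\operatorname{poly}(\mathcal I+b).
$$

*Moreover, assuming only $\mathrm P\ne\mathrm{NP}$, no algorithm achieves (4) in time $\operatorname{poly}(\mathcal I+b+\log(1/\varepsilon))$, even for $\kappa=1$.*

The proof is in Appendix C. For $\xi=\lambda>0$, the lifted objective of SMF-$\mathbf H$ has condition number $1+1/\lambda$. The lower bound therefore persists at condition numbers arbitrarily close to one.

Taking SMF-$\mathbf H$ with $\kappa=1$, $\lambda=0$ and $\xi=1$ gives a statement about matrices alone.

**Corollary 4.2 (One incomplete row).** *Consider the best rank-$r$ approximation, in squared error on the observed entries, of a matrix with at most $n$ rows and columns whose missing entries all lie in one row. Up to factors polynomial in $\mathcal I+b$, guarantee (4) can be achieved in time $\exp(O(\log^3(n/\varepsilon)))$. Under ETH, it cannot be achieved in time $\exp(o(\log^3(n/\varepsilon)))$.*

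## 5 Conclusion and Limitations

Removing some labels moves least-squares SMF-$\mathbf H$ from a single SVD to complexity $\exp(\Theta(\kappa^2\log^3N))$ under ETH. SMF-$\mathbf W$ with unlabeled samples has the same complexity.

The results concern the squared loss, and we make no claim for the logistic loss. Algorithm 1 establishes a complexity bound and is not meant for practical use. The hard instances have growing rank, a specially designed spectrum, and unlabeled samples. Tightness is with respect to $N$: the lower bound uses an accuracy that is inverse polynomial in the dimension, and it does not exclude polynomial time for each constant $\varepsilon$.

## Appendix A. Two properties of geometric nodes

Part (i) of the following standard computation is used for the algorithm, and part (ii) for the lower bound.

**Lemma A.1.** *Let $k\ge1$, $\tau=\log(1+1/k)$ and $\omega_l=e^{l\tau}$.*

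*(i) Uniformly for $|x|\le2$,*

$$
|x|=\frac{2\tau}{\pi}\sum_{|l|\le k^2}\Big(\omega_l-\omega_l^2\operatorname{Im}\frac1{x-\mathrm i\omega_l}\Big)+O(2^{-k}).
$$

*(ii) The matrix $C=\big(1/(\omega_i+\omega_j)\big)_{1\le i,j\le m}$ satisfies $\lambda_{\min}(C)\ge\frac12e^{-15k-m/k}$.*

*Proof.* We use $(\log2)/k\le\tau\le1/k$ and $\int\operatorname{sech}(u)e^{-\mathrm iyu}\,du=\pi\operatorname{sech}(\pi y/2)$.

(i) The case $x=0$ is exact. Otherwise the summand equals

$$
\frac{x^2\omega_l}{x^2+\omega_l^2}=\frac{|x|}2\operatorname{sech}(l\tau-\log|x|).
$$

Poisson summation gives, uniformly in real $u$,

$$
\frac\tau\pi\sum_{l\in\mathbb Z}\operatorname{sech}(l\tau-u)=\sum_{q\in\mathbb Z}\operatorname{sech}(\pi^2q/\tau)e^{-2\pi\mathrm iqu/\tau}=1+O(e^{-\pi^2k}).
$$

Each summand in (i) is at most $4e^{-|l|\tau}$. Omitting $|l|>k^2$ therefore costs $O(e^{-k^2\tau})=O(2^{-k})$.

(ii) The matrix with entries $2\sqrt{\omega_i\omega_j}\,C_{ij}=\operatorname{sech}((i-j)\tau/2)$ is Toeplitz. By Poisson summation, its symbol at $\vartheta\in[-\pi,\pi]$ is

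$$
\frac{2\pi}\tau\sum_{q\in\mathbb Z}\operatorname{sech}\frac{\pi(\vartheta+2\pi q)}{\tau}\ge\frac{2\pi}\tau\operatorname{sech}\frac{\pi^2}\tau\ge e^{-15k}.
$$

Its smallest eigenvalue is at least the minimum of the symbol. The claim follows from $\omega_m\le e^{m/k}$. ∎

## Appendix B. Proof of Theorem 3.1

Put $j=d-r$. For $U\in\mathbb R^{d\times c}$ of full column rank, let $V$ be an orthonormal basis of $\operatorname{col}(U)^\perp$. Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $V^TGV$. Then

$$
R(U):=\min\{\operatorname{tr}((I-P)G):\operatorname{rank}P=r,\ PU=U\}=\mu_1+\dots+\mu_j,
$$

and Step 4 of Algorithm 1 attains this minimum.

Every feasible $A$ in (2) can be written as $U\theta$ with $U$ of full column rank and $PU=U$. Hence

$$
\mathrm{OPT}=\inf_{U,\theta}\{f(U\theta)+R(U)\}.
$$

For any $s$, a change of basis in $\mathbb R^c$ normalizes $U$ without changing $U\theta$ or $R(U)$.

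**Lemma B.1 (Reduction to a bounded perturbation).** *For normalized $U$, let $M_U=K-KUU^TK$ and $D(U)=j-S_j(M_U)$. Then $0\preceq M_U\preceq I$ and $D(U)\le R(U)/s$. If $D(U)<1$, then*

$$
R(U)/s\le D(U)/(1-D(U)).
$$

*Proof.* The matrix $K^{-1/2}M_UK^{-1/2}$ is the projector onto $\operatorname{col}(K^{1/2}U)^\perp=\operatorname{col}(K^{-1/2}V)$. Therefore

$$
M_U=V(V^TK^{-1}V)^{-1}V^T,
$$

whose nonzero eigenvalues are $s/(s+\mu_i)$. It follows that $D(U)=\sum_{i\le j}\mu_i/(s+\mu_i)$. The inequalities follow from $1-D(U)\le s/(s+\mu_i)\le1$ for $i\le j$. ∎

**Lemma B.2 (Signatures control reconstruction).** *For suitable absolute $C_1,C_2$, the following holds. For every normalized $U$ there is $t_0\in\delta\mathbb Z\cap[0,1]$ such that*

$$
D(U')\le D(U)+2d\delta
$$

*for every normalized $U'$ whose signature at $t_0$ is within $\eta$ of that of $U$ in each coordinate.*

*Proof.* Define $\varphi_U(t)=jt+\operatorname{tr}(M_U-tI)_+$. This function is convex and $d$-Lipschitz. Its minimum is $S_j(M_U)$, attained in $[0,1]$.

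Let $t_0$ minimize $\varphi_U$ on $\delta\mathbb Z\cap[0,1]$. The function is nonincreasing on $(-\infty,0]$ and nondecreasing on $[1,\infty)$, so

$$
\varphi_U(t_0\pm\delta)\ge\varphi_U(t_0).\tag{5}
$$

**Step 1: Comparison at three points.** Let $t\in\{t_0-\delta,t_0,t_0+\delta\}$ and $z=t+\mathrm i\omega_l$ with $|l|\le k^2$. Put $Z=KU$ and $N_a=Z^T(K-zI)^{-a}Z$. The Woodbury identity gives

$$
\operatorname{tr}(M_U-zI)^{-1}=\operatorname{tr}(K-zI)^{-1}+\operatorname{tr}\big[(I-N_1)^{-1}N_2\big]
$$

and

$$
(I-N_1)^{-1}=I+Z^T(M_U-zI)^{-1}Z.
$$

Since $\|Z\|_2\le1$, we have $\|(I-N_1)^{-1}\|_2\le1+e^k$ and $\|N_2\|_2\le e^{2k}$. The same bounds hold for $U'$. Using $T^{-1}-T'^{-1}=T^{-1}(T'-T)T'^{-1}$, we obtain

$$
\big|\operatorname{tr}(M_U-zI)^{-1}-\operatorname{tr}(M_{U'}-zI)^{-1}\big|\le d^22^{O(k)}\eta .
$$

Also $|\operatorname{tr}M_U-\operatorname{tr}M_{U'}|\le d\eta$, because $\operatorname{tr}M_U=\operatorname{tr}K-\operatorname{tr}N_0$.

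Write $x_+=(x+|x|)/2$ and apply Lemma A.1(i) to the eigenvalues of $M_U-tI$ and $M_{U'}-tI$. This gives

$$
|\varphi_U(t)-\varphi_{U'}(t)|\le O(d2^{-k})+d^22^{O(k)}\eta\le\delta^2,\tag{6}
$$

where the last inequality holds once $C_1$ and then $C_2$ are large enough.

**Step 2: Comparison of the minima.** By (5) and (6),

$$
\varphi_{U'}(t_0\pm\delta)\ge\varphi_{U'}(t_0)-2\delta^2.
$$

For $t\in[0,1]$ with $|t-t_0|\ge\delta$, convexity gives $\varphi_{U'}(t)\ge\varphi_{U'}(t_0)-2\delta$. For $|t-t_0|\le\delta$, the Lipschitz bound gives $\varphi_{U'}(t)\ge\varphi_{U'}(t_0)-d\delta$. Since $d\ge2$,

$$
S_j(M_{U'})\ge\varphi_{U'}(t_0)-d\delta\ge\varphi_U(t_0)-\delta^2-d\delta\ge S_j(M_U)-2d\delta.\qquad∎
$$

Step 3 of the algorithm relies on the following result.

**Theorem B.3 (Grigoriev and Pasechnik [14, Theorem 1.2]).** *Let $q:\mathbb R^a\to\mathbb R^J$ have integer polynomial components of degree at most two. Let $g\in\mathbb Z[y_1,\dots,y_J]$ have degree at most $e$. In $(ea)^{O(J)}$ arithmetic operations one can compute real univariate representations of a set of points meeting every connected component of $\{x:g(q(x))=0\}$. Their degrees are $(ea)^{O(J)}$. The bit sizes of the output and of the intermediate data are at most $(ea)^{O(J)}$ times the input bit size.*

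**Proof of Theorem 3.1.** *Accuracy.* Choose $(U^*,\theta^*)$ with value

$$
v=f(U^*\theta^*)+R(U^*)\le\mathrm{OPT}+2^{-b-2}.
$$

Since $\mathrm{OPT}\le\|Y\|^2+\operatorname{tr}G$, the algorithm tries some $\alpha$ with

$$
\max(v,2^{-b-2})\le\alpha\le2\max(v,2^{-b-2}).
$$

Normalize $U^*$ for $s=\alpha/\varepsilon_0$ and take $t_0$ from Lemma B.2. Round its signature to a nearest grid vector $\sigma$, and round $f(U^*\theta^*)$ up to a grid value $y$.

Step 3 is feasible for these choices. The pair $(U,\theta)$ that it returns satisfies $f(U\theta)\le f(U^*\theta^*)+\varepsilon_0\alpha$. By Lemmas B.1 and B.2,

$$
D(U)\le R(U^*)/s+\varepsilon_0^2\le2\varepsilon_0,
\qquad
R(U)\le\frac{R(U^*)+\varepsilon_0\alpha}{1-2\varepsilon_0}\le R(U^*)+9\varepsilon_0\alpha.
$$

Its value is therefore at most

$$
v+10\varepsilon_0\alpha\le(1+\varepsilon)\mathrm{OPT}+2^{-b-1}.
$$

*Running time.* We have $k=O(\log N)$, so the loops have $2^{O(\kappa^2k^3)}\cdot(\mathcal I+b)^{O(1)}$ iterations.

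In Step 3, introduce a squared slack variable for the loss inequality and for each inequality $(\text{coordinate}-\sigma_i)^2\le\eta^2/4$. Let $q$ list the signature, the slack variables, and the entries of $U^TKU$, $U^TQU$, $U^TB$ and $\theta$. This is a quadratic map with $O(\kappa^2k^2)$ components in $N^{O(1)}$ variables. Its coefficients are rational, with bit length polynomial in $\mathcal I+b+N$.

Every constraint is an equation of degree at most three in these components. Let $g$ be the sum of their squares and clear denominators. Theorem B.3 solves Step 3 in time $N^{O(\kappa^2k^2)}(\mathcal I+b)^{O(1)}$.

It remains to approximate the algebraic numbers, carry out Step 4 numerically, and round the factors, with total loss at most $2^{-b-1}$. Root bounds and root refinement do the first task in time polynomial in $b$ and the size of the representations. The column space of $U$ is stable under rounding because $U^TU\succeq U^TKU=I$. Step 4 needs only an additive approximation to an optimal trace, so it requires no eigenvalue gap. These operations fit within the stated time. ∎

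## Appendix C. Proof of Theorem 4.1

A clause with literals $l_1,l_2,l_3$ is satisfied exactly when $l_1+l_2+l_3=1+s_1+s_2$ for some bits $s_1,s_2$. We may therefore start from a *binary system*: at most $\nu$ linear equations in $\nu$ unknowns from $\{0,1\}$, with integer coefficients in $[-3,3]$. Deciding solvability is NP-hard, and under ETH it takes time $2^{\Omega(\nu)}$.

**Proposition C.1.** *Fix either model and rational $\lambda\ge0$, $\xi>0$. Let $k\ge k_0(\lambda,\xi)$, $1\le w\le k$ and $1\le\kappa\le2^k$. A binary system with $\nu\le\kappa^2k^2w$ can be transformed, in time $\operatorname{poly}(\kappa,k,2^w)$, into an instance of (1) and a rational number $v$ such that, for an absolute integer $C_3$:*

- *$n$, $p$ and $\|Y\|^2+\xi\|X\|^2$ are at most $2^{C_3k}$;*
- *$\mathrm{OPT}\le v$ if the system is solvable;*
- *$\mathrm{OPT}\ge v+2^{-C_3k}$ otherwise.*

*Proof.* Call a quantity *moderate* if its size is at most $2^{O(k)}$. We write $\mathsf M$ for a moderate bound that may change from line to line. It never depends on a parameter that is still to be chosen. Choose $k_0$ so that $\lambda,\xi,1/\xi\le2^{k_0}$. All error tolerances below are at most one.

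**Step 1: From bits to quadratic equations.** Pad the unknowns and divide them into $J=\kappa^2k^2$ words of $w$ bits. Introduce a real vector $u$ with coordinates $u_0$ and $u_{g,a}$, where $1\le g\le J$ and $0\le a<2^w$.

Put $t_g=\sum_aa\,u_{g,a}$. For each word $g$, impose

$$
\sum_au_{g,a}^2=u_0^2,\qquad
\sum_aa\,u_{g,a}^2=u_0t_g,\qquad
\sum_aa^2u_{g,a}^2=t_g^2.\tag{7}
$$

In the binary system, replace bit $i$ of word $g$ by $\sum_a\operatorname{bit}_i(a)u_{g,a}$, and multiply the constant terms by $u_0$. Add the linear equations $\sum_au_{g,a}=u_0$. Combine all these linear equations into one by summing the squares of their residuals.

We now have $3J+1$ homogeneous quadratic equations with moderate coefficients. A binary solution gives a nonzero exact solution: take $u_0=1$ and let each $(u_{g,a})_a$ be the indicator of the value of word $g$.

Conversely, suppose that a unit vector satisfies all the equations with error at most $\eta\le1/(2J)$. The first equations in (7) give $u_0^2\ge1/(2J+2)$. Rescale so that $u_0=1$, which makes the errors at most $\mathsf M\eta$. Then (7) implies

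$$
\sum_a(a-t_g)^2u_{g,a}^2\le\mathsf M\eta.
$$

Let $a_g$ be an index nearest to $t_g$. Every other index is at distance at least $1/2$ from $t_g$, so $|u_{g,a}|\le\mathsf M\sqrt\eta$ for $a\ne a_g$. The linear equations then give $|u_{g,a_g}-1|\le\mathsf M\sqrt\eta$.

The words $a_g$ thus satisfy the binary system with error $\mathsf M\sqrt\eta$. For $\eta=2^{-Ck}$ with $C$ large, they satisfy it exactly, by integrality.

**Step 2: From quadratic equations to Gram equations.** Let $e_0$ be the dimension of $u$, and put $e=\kappa e_0$. We construct equations

$$
U^TS_iU=\Gamma_i,\qquad i=1,\dots,m,\qquad U\in\mathbb R^{e\times\kappa},\tag{8}
$$

with $m\le12k^2$.

Let $\Theta=\operatorname{diag}(1,\dots,\kappa)$. The first four pairs $(S_i,\Gamma_i)$ are $(\Xi\otimes I_{e_0},\Xi)$ for $\Xi=I,\Theta,\Theta^2,\mathbf1\mathbf1^T$.

The remaining $S_i$ are symmetric $\kappa\times\kappa$ block matrices, with $\Gamma_i=0$. Their blocks on and above the diagonal are the symmetric matrices of the quadratic forms from Step 1, padded with zeros. Each $S_i$ holds $\kappa(\kappa+1)/2$ forms, so $8k^2$ such matrices suffice. A unit solution $u$ of Step 1 gives the solution $U=I_\kappa\otimes u$ of (8).

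Conversely, suppose that (8) holds with error $\eta$. By the first three pairs, column $a$ of $U$ satisfies

$$
\|((\Theta-aI)\otimes I)U_a\|^2\le\mathsf M\eta.
$$

It is therefore within $\mathsf M\sqrt\eta$ of a vector supported on block $a$. Call the content of this block $u^{(a)}$.

The fourth pair gives $|\langle u^{(a)},u^{(a')}\rangle-1|\le\mathsf M\sqrt\eta$ for all $a,a'$. Hence all the $u^{(a)}$ are within $\mathsf M\eta^{1/4}$ of one unit vector. By the remaining pairs, that vector satisfies the equations of Step 1 with error $\mathsf M\eta^{1/4}$.

Finally, add a moderate multiple of $(S_1,\Gamma_1)=(I,I)$ to each other pair, so that all $S_i$ and $\Gamma_i$ are positive semidefinite. This changes errors by a moderate factor. We conclude:

> If the binary system is solvable, then (8) has an exact solution. Otherwise every $U$ violates (8) by at least $2^{-O(k)}$.

**Step 3: The reconstruction error enforces the Gram equations.** Let $C$ be the matrix of Lemma A.1(ii). Since $m\le12k^2$, both $\omega_m$ and $\|C^{-1}\|_2$ are moderate.

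Let $x$ be the vertical stack of $x_1,\dots,x_m\in\mathbb R^{e\times\kappa}$, and let $z$ be the stack of $z_1,\dots,z_m\in\mathbb R^{\kappa\times\kappa}$. Define

$$
\Sigma_j(x)=I+\sum_iC_{ij}x_i^Tx_i,\qquad
\Sigma_j^*=I+\sum_iC_{ij}\Gamma_i,\qquad
v_0=2\sum_j\operatorname{tr}\Sigma_j^*.
$$

For a parameter $\Lambda\geq1$, let $A$ be the stack of $\Lambda x$ and $z$. Put

$$
f_0(A)=\sum_j\operatorname{tr}\Sigma_j(x)+\sum_i\|x_i-S_i^{1/2}x_1\|^2+\sum_j\|z_j-\Sigma_j^*\|^2.\tag{9}
$$

Let $D_1=\bigoplus_i\omega_iI_e$ and $D_2=\bigoplus_j\omega_jI_\kappa$. Set $r=me$ and $G=\Lambda^2(D_1\oplus(-D_2))$. Over rank-$r$ projectors $P$ and matrices $A=PA$, consider

$$
\begin{aligned}
\Psi(A,P)&=f_0(A)+\Lambda^2\operatorname{tr}D_1-\operatorname{tr}(PG)\\
&=f_0(A)+\Lambda^2\big[\operatorname{tr}(D_1(I-P_{11}))+\operatorname{tr}(D_2P_{22})\big].
\end{aligned}\tag{10}
$$

Suppose that the range of $P$ is the graph of $\widehat T=T/\Lambda$. Then $PA=A$ means $z=Tx$, and

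$$
I-P_{11}=\widehat T^T\widehat T(I+\widehat T^T\widehat T)^{-1},\qquad
P_{22}=\widehat T\widehat T^T(I+\widehat T\widehat T^T)^{-1}.
$$

Since $\lambda_{\min}(P_{11})=(1+\|\widehat T\|_2^2)^{-1}$, the last term of (10) lies between $\lambda_{\min}(P_{11})\,c(T)$ and $c(T)$, where

$$
c(T)=\sum_{i,j}(\omega_i+\omega_j)\|T_{ji}\|^2.
$$

For fixed $x$, minimizing $c(T)+\sum_j\|(Tx)_j-\Sigma_j^*\|^2$ over $T$ is a ridge regression. Its value is $\sum_j\operatorname{tr}(\Sigma_j^*\Sigma_j(x)^{-1}\Sigma_j^*)$. Completing the square, the minimum of $f_0+c(T)$ over $T$ equals

$$
\Phi(x)=v_0+\sum_j\big\|\Sigma_j(x)^{-1/2}(\Sigma_j(x)-\Sigma_j^*)\big\|^2+\sum_i\|x_i-S_i^{1/2}x_1\|^2.\tag{11}
$$

If $U$ solves (8), then $x_i=S_i^{1/2}U$ gives $\Phi(x)=v_0$. Hence $\min\Psi\le v_0$.

For the converse, let $0<\delta\le1$ and $\Lambda^2=(v_0+1)(v_0+2)/\delta$. Suppose that $\Psi(A,P)\le v_0+\delta$. All terms in the second line of (10) are nonnegative, and $D_1\succeq I$. Therefore

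$$
\lambda_{\min}(P_{11})\ge1-\frac{\delta}{v_0+2}>0.
$$

The range of $P$ is thus a graph, and

$$
\Phi(x)\le\frac{v_0+\delta}{1-\delta/(v_0+2)}\le v_0+2\delta.
$$

Since $\Phi(x)\ge\sum_j\operatorname{tr}\Sigma_j(x)$, the matrices $\Sigma_j(x)$ and $x$ are moderate, with bounds independent of $\delta$ and $\Lambda$. By (11),

$$
\Big\|\sum_iC_{ij}(x_i^Tx_i-\Gamma_i)\Big\|\le\mathsf M\sqrt\delta,\qquad
\|x_i-S_i^{1/2}x_1\|\le\sqrt{2\delta}.
$$

Inverting $C$ shows that $U=x_1$ satisfies (8) with error $\mathsf M\sqrt\delta$.

Now fix $\delta=2^{-C'k}$ with $C'$ large, so that $\Lambda$ is moderate. By Step 2, an unsolvable binary system gives $\min\Psi>v_0+\delta$.

**Step 4: Realization by unlabeled samples.** For symmetric $G$, define

$$
\operatorname{val}(Q,B,G)=\inf\{\operatorname{tr}(A^TQA)-2\langle B,A\rangle-\operatorname{tr}(PG):\operatorname{rank}P=r,\ PA=A\}.
$$

By (9) and (10), $\min\Psi$ equals such a value plus a known constant. The matrices $Q,Q^{-1},B,G$ are moderate. For $Q^{-1}$, this follows from (9) and $\sum_jC_{ij}\ge1/(2\omega_m)$. Let $d$ be the dimension of this problem.

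The value is unchanged by $(Q,B)\mapsto(a^2Q,aB)$ with $a>0$, and by an orthogonal change of basis. Adding $aI$ to $G$ subtracts $ar$.

*SMF-$\mathbf W$.* Rescale so that $Q\succeq(1+\lambda)I$. Put $X_\ell=(Q-\lambda I)^{1/2}$ and $Y=B^TX_\ell^{-1}$. Shift $G$ so that $G\succeq\xi X_\ell^2$, and put $X_u=(G/\xi-X_\ell^2)^{1/2}$. By (2), $\mathrm{OPT}$ equals $\operatorname{val}(Q,B,G)$ plus a known constant.

*SMF-$\mathbf H$.* Rescale so that $\mu I\preceq Q\preceq I$ with $1/\mu$ moderate. In $\mathbb R^d\oplus\mathbb R^d\oplus\mathbb R^\kappa$, define the matrices with orthonormal columns

$$
L=\begin{bmatrix}Q^{1/2}\\(I-Q)^{1/2}\\0\end{bmatrix},\qquad
E=\begin{bmatrix}0\\0\\I_\kappa\end{bmatrix}.
$$

For a large parameter $h$, put

$$
\Pi=LL^T+EE^T,\qquad
B'=LQ^{-1/2}B+\sqrt{\lambda h}\,E,\qquad
G'=G\oplus(-hI_d)\oplus(-hI_\kappa).
$$

Then $\Pi$ is a projector and $\Pi B'=B'$. Change basis so that $\Pi$ is a coordinate projector, and shift $G'$ to be positive semidefinite. Taking $X=(G'/\xi)^{1/2}$ turns $(\Pi+\lambda I,B',G')$ into an instance of SMF-$\mathbf H$, whose labeled samples span the range of $\Pi$.

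It remains to prove, in the original coordinates, that for large $h$

$$
\big|\operatorname{val}(\Pi+\lambda I,B',G')-\operatorname{val}(Q,B,G)\big|\le\mathsf Mh^{-1/4}.\tag{12}
$$

For $P'A'=A'$, the objective of the enlarged problem is exactly

$$
\begin{aligned}
&\|L^TA'-Q^{-1/2}B\|^2+\|E^TA'\|^2+\|\sqrt\lambda A'-\sqrt h\,P'E\|^2+h\operatorname{tr}P'_{22}\\
&\qquad-\|Q^{-1/2}B\|^2-\operatorname{tr}(P'_{11}G).
\end{aligned}\tag{13}
$$

For one direction, take a minimizer $(A,P)$ of the original problem and embed it in the first block. The matrix $A$ is moderate because $Q\succeq\mu I$. Let $V$ be an orthonormal basis of the range of $P$, and set

$$
V'=V+\sqrt{\lambda/h}\,EA^TV,\qquad A'=V'V^TA.
$$

Let $P'$ project onto $\operatorname{col}(V')$. Then

$$
V'^TV'=I+(\lambda/h)V^TAA^TV,\qquad
\sqrt h\,P'E=\sqrt\lambda\,V'(V'^TV')^{-1}V^TA.
$$

The second and third terms of (13) are therefore at most $\mathsf M/h$, and the fourth vanishes. Also $L^TA'=Q^{1/2}A$ and $\|P'_{11}-P\|\le\mathsf Mh^{-1/2}$. Thus (13) is at most $\operatorname{val}(Q,B,G)+\mathsf Mh^{-1/2}$.

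For the other direction, suppose that (13) is at most $\operatorname{val}(Q,B,G)+1$. Each of its first four terms is then moderate. Multiplying the matrix in the third term by $E^T$ and using the second term gives $\|P'_{33}\|\le\mathsf Mh^{-1/2}$. The fourth term gives $\operatorname{tr}P'_{22}\le\mathsf M/h$.

Let $\Pi_1$ project onto the first block. We obtain

$$
\|(I-\Pi_1)P'\|=(\operatorname{tr}P'_{22}+\operatorname{tr}P'_{33})^{1/2}\le\vartheta:=\mathsf Mh^{-1/4}.
$$

Let $A$ be the first block of $A'$. Then

$$
\|A\|\ge(1-\vartheta)\|A'\|,\qquad
\|L^TA'-Q^{1/2}A\|\le\vartheta\|A'\|.
$$

For $\vartheta\le\sqrt\mu/4$, it follows that $\|L^TA'\|\ge\frac12\sqrt\mu\,\|A'\|$. Hence $A'$ is moderate.

Let $P$ project onto the image of $\operatorname{col}(P')$ under $\Pi_1$. Since $\vartheta<1$, this projector has rank $r$, and it satisfies $PA=A$ and $\|P-P'\|_2\le\vartheta$. Drop the second, third and fourth terms of (13), which are nonnegative. Replace $L^TA'$ by $Q^{1/2}A$ and $P'_{11}$ by $P$, at a cost of at most $\mathsf M\vartheta$. What remains is the original objective at $(A,P)$. This proves (12).

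Choose a moderate $h$ for which the right side of (12) is at most $\delta/10$.

**Step 5: Rounding.** In both models the data are moderate, the dimensions are polynomial in $\kappa,k,2^w$, and the two cases are separated by $2^{-O(k)}$.

For SMF-$\mathbf H$, the quantity $\sqrt{\mathrm{OPT}}$ is 1-Lipschitz in $(Y,\sqrt\xi X)$, being an infimum of Euclidean distances. For SMF-$\mathbf W$, the bound $Q\succeq I$ keeps the optimal $A$ moderate under small perturbations of the data. Hence $\mathrm{OPT}$ is locally Lipschitz with a moderate constant.

Rounding the data and the known constants to $O(k)$ bits therefore preserves a separation of $2^{-O(k)}$. All matrix square roots and changes of basis above can be computed to this accuracy in the stated time. ∎

**Proof of Theorem 4.1.** On an instance from Proposition C.1, take $\varepsilon=2^{-2C_3k-2}$ and $b=C_3k+2$. Since $\mathrm{OPT}\le2^{C_3k}$, an output satisfying (4) has value below $v+2^{-C_3k}$ exactly when the binary system is solvable.

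For the first assertion, fix $\kappa$ and take $w=k=\lceil(\nu/\kappa^2)^{1/3}\rceil$. For large $\nu$, the hypotheses of the proposition hold and $\kappa^2k^3\le2\nu$. Moreover, $\log N=O(k)$ with an absolute constant, and the reduction takes time $2^{O(k)}$. An algorithm with the stated running time would decide binary systems in time $2^{O(c_1\nu)+o(\nu)}$. For a small enough absolute $c_1$, this contradicts ETH.

For the second assertion, take $\kappa=w=1$ and $k=\lceil\sqrt\nu\rceil$. The reduction then runs in polynomial time, and both $b$ and $\log(1/\varepsilon)$ are $O(\sqrt\nu)$. An algorithm polynomial in $\mathcal I+b+\log(1/\varepsilon)$ would imply $\mathrm P=\mathrm{NP}$. ∎
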